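# Minimax Imputation and Optimal Survey Design for Egocentrically Sampled Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Network surveys often interview $n$ members of a population of size $N$ and record every link of each respondent. Links between two non-respondents must then be imputed. Existing guarantees concern particular estimators, and they leave open both the best attainable accuracy and the best way to choose respondents. We answer both questions, up to constant factors, for stochastic block models and Hölder graphons. With $K$ communities, edge probabilities at most $\rho$ and uniformly sampled respondents, the minimax mean squared error on the missing subnetwork has order
$$\min\Big\{\rho^2,\ \frac{\rho\log K}{n}+\frac{\rho K^2}{nN}+\frac{\rho^2K^2}{n^2}\Big\}.$$
The upper bound follows from an oracle inequality valid for every probability matrix. If $K/n$ is bounded below one, a two-wave survey removes the last term and is optimal among all sequential designs. If $K/n$ is bounded above one, every design fails. For Hölder graphons we find the rate for every smoothness, latent dimension and sparsity, and show that no sequential design improves on uniform sampling. For sparse block models with $K\le\sqrt n$ and a small sampling fraction, the minimax rate is attained in polynomial time.

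## 1 INTRODUCTION

Random network models describe how links form and allow unobserved links to be predicted. For a fully observed network, the limits of model fitting are well understood. Gao et al. (2015) found the minimax rates for block models and smooth graphons, and Klopp et al. (2017) extended them to sparse networks. Gao et al. (2016) and Donier-Meroz et al. (2023) treated rectangular matrices and entries that are missing independently.

Survey data are missing in a different way. Under *egocentric sampling*, the respondents, or egos, report all their links, and nothing is seen of the subnetwork formed by everyone else. When few people are interviewed, this subnetwork contains almost all node pairs. Ignoring it biases later analyses (Chandrasekhar and Lewis, 2011).

Handcock and Gile (2010) developed likelihood methods for such data. Wu et al. (2018) proposed a subspace estimator, and named survey design and snowball sampling as open directions. Chan and Li (2023) gave the first guarantee for general low-rank models, assuming exact low rank and good conditioning. They asked for a theory without exact low rank and noted that the behavior of graphon methods on sparse egocentric samples was unknown. Sun and Zhang (2026) recently obtained entrywise rates for twice differentiable graphons, building on the pseudo-distance of Zhang et al. (2017). We know of no matching upper and lower bounds for block models or smooth graphons under egocentric sampling, and of no optimality result over designs.

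This paper determines these minimax risks, both under uniform sampling and when each respondent may be chosen in light of all earlier answers. The rates have no logarithmic gaps. They require no conditions on eigenvalues, community sizes or separation, and the sampling fraction may vanish arbitrarily fast. They show that imputing the missing subnetwork costs the same as denoising the observed rows, plus one extrapolation term. That term is $\rho^2K^2/n^2$ for block models, where a second wave of interviews removes it. It is $\rho^2n^{-2\alpha/d}$ for $\alpha$-smooth graphons in dimension $d$, where no design removes it.

## 2 METHODOLOGY

### 2.1 Setup

**Notations.** Write $[N]=\{1,\dots,N\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. Row $u$ of a matrix $M$ is $M_u$, and $M_{U\times V}$ is a submatrix. We use the averaged norms
$$\|x\|_U^2=\frac1{|U|}\sum_{v\in U}x_v^2,\qquad \|M\|_{U\times V}^2=\frac{\|M_{U\times V}\|_F^2}{|U||V|}.$$
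The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means that both directions hold. Constants are absolute unless stated otherwise.

Let $P\in[0,\rho]^{N\times N}$ be symmetric, where $\rho\in(0,1]$ is a known bound. The adjacency matrix $A$ is symmetric with zero diagonal, and $A_{uv}\sim\mathrm{Bernoulli}(P_{uv})$ independently for $u<v$. We observe the rows of $A$ indexed by a set $S$ of $n$ egos. Throughout, $6\le n\le N/2$. The loss on the missing subnetwork is
$$\mathcal L=\frac1{N^2}\sum_{u,v\notin S,\ u\ne v}(\hat P_{uv}-P_{uv})^2 .$$

In the *uniform design*, $S$ is a uniformly random subset independent of the network. A *sequential design* picks $n$ distinct egos one at a time, using external randomness and the rows already seen. This includes snowball sampling and other link-tracing schemes with $n$ interviews. For a model class, $\mathcal R^{\rm unif}$ is the minimax value of $\mathbb E\mathcal L$ under the uniform design. In $\mathcal R^{\rm seq}$, the infimum also runs over all sequential designs.

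Let $\mathcal B_K$ be the set of matrices $Q_{uv}=\Theta_{z_uz_v}$ with $z\in[K]^N$ and symmetric $\Theta\in[0,\rho]^{K\times K}$. For arbitrary $P$, put
$$\beta_K=\min_{Q\in\mathcal B_K}\|P-Q\|_F^2/N^2 .$$

### 2.2 Row Selection (RS) Algorithm

Let $\mathcal D$ be a finite family of arrays with entries in $[0,\rho]$ and positive weights $w_f$ summing to at most one. To *select* from $\mathcal D$ using binary data $(Y_x)_{x\in T}$ means to minimize
$$\sum_{x\in T}(Y_x-f_x)^2+8\rho\log(1/w_f)\quad\text{over } f\in\mathcal D. \tag{1}$$
Weights are equal unless specified. By *$K$-means* we mean any algorithm that comes within a constant factor of the optimal cost, with cluster means as centers. Polynomial-time versions exist (Kanungo et al., 2004).

**Algorithm 1** (RS imputation under the uniform design).

1. Draw disjoint groups $S_1,S_2,S_3$ of $m=\lfloor n/3\rfloor$ egos at random. Let $V_1=[N]\setminus S_1$ and $V_2=V_1\setminus S_2$.
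2. From the rows of $S_1$ alone, compute a *denoiser* $F\in[0,\rho]^{S_1\times V_1}$ estimating $P_{S_1\times V_1}$. From $F$, build a weighted *dictionary* $\mathcal D\subset[0,\rho]^{V_1}$.
3. For each $u\in V_2$, select $G_u\in\mathcal D$ using $(A_{uj})_{j\in S_2}$.
4. For each $u\in V_2\setminus S_3$, select between the row $(G_{uv})_{v\in V_2}$ and the column $(G_{vu})_{v\in V_2}$ using $(A_{uj})_{j\in S_3}$. Return the result as $\hat P_u$.

For the *default dictionary*, run $K$-means on the rows of $F$ for every $K\le m$. Each of the resulting centers gets weight $1/(2K^3)$.

For the *block denoiser*, assign the pairs in $S_1\times V_1$ to two folds by fair coins. For each $K\le N$, a labeling $z\in[K]^N$ cuts $S_1\times V_1$ into at most $K^2$ rectangles. On each rectangle, let $f^z$ equal twice the number of first-fold edges divided by the total number of pairs, truncated at $\rho$. Give $f^z$ the weight $K^{-N}/(2K^2)$ and select using the second fold. This defines $F$ on the second fold, and exchanging the folds defines the rest.

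Step 4 is what makes the rate sharp. A fraction of order $K/n$ of the nodes can belong to communities with no ego, and Step 3 may fail for them. If $u$ is such a node, however, $P_{uv}=P_{vu}$ is still estimated well in the row of almost every $v$. Only pairs with two such endpoints are lost, and they form a fraction of order $(K/n)^2$.

### 2.3 A Two-wave Design

Early interviews give information about every node, and this information can guide the remaining interviews.

**Algorithm 2** (Two-wave survey). Given $K\le n-2$, let $m=\lfloor(n-K)/2\rfloor$.

1. Interview a uniform set $S_1$ of $m$ nodes, and compute the block denoiser $F$ on $S_1\times V_1$, where $V_1=[N]\setminus S_1$.
2. Run $K$-means on the columns of $F$ to divide $V_1$ into strata $H_a$.
3. Interview a uniform subset $T_a\subset H_a$ of size $\lceil m|H_a|/N\rceil$ in each stratum. Let $U_a=H_a\setminus T_a$.
4. For $u\in U_a$ and $v\in U_b$, let $\hat P_{uv}$ be the mean of $A$ over $T_a\times U_b$, truncated at $\rho$.

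This uses at most $2m+K\le n$ interviews. Any remaining ones can be made arbitrarily and ignored.

### 2.4 Connections to Earlier Methods

Chan and Li (2023) extrapolate from the egos by inverting a low-rank approximation of $A_{S\times S}$. Algorithm 1 replaces this inversion by selection, so no conditioning assumption is needed. Criterion (1) and its analysis are standard complexity regularization (Barron, 1991). The block denoiser is a cross-fitted form of the least squares estimators of Gao et al. (2016) and Donier-Meroz et al. (2023), and its rate on the observed block is essentially theirs. Combining row and column information also underlies Li et al. (2020), Dwivedi et al. (2022) and Sun and Zhang (2026). Those methods combine the two sources additively, whereas Step 4 lets held-out links choose between them.

### 2.5 Other Considerations

**A fast denoiser.** The block denoiser takes exponential time. All other steps above take polynomial time. For known $K\le m$, the following *spectral denoiser* is a polynomial-time substitute.

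Split $V_1$ at random into halves $V'$ and $V''$. Let $M$ be $A_{S_1\times V'}A_{S_1\times V'}^T$ with its diagonal set to zero, as in Florescu and Perkins (2016). Let $X$ contain the eigenvectors of its $K$ largest eigenvalues, scaled by the square roots of their positive parts. Run $K$-means on the rows of $X$, and let $\Pi$ be the orthogonal projection that averages within clusters. After truncation at $\rho$, the matrix $\Pi A_{S_1\times S_1}\Pi$ has at most $K$ distinct columns. For each $v\in V''$, select one of them as column $v$ of $F$, using $(A_{iv})_{i\in S_1}$. Then exchange $V'$ and $V''$.

**Smooth graphons.** To exploit higher smoothness, we use a dictionary of short linear combinations of rows of $F$. It imitates polynomial interpolation without knowing the latent positions. The construction is in Appendix A.4.

## 3 THEORETICAL PROPERTIES

The first result makes no structural assumption on $P$. It converts any guarantee on the observed rows into a guarantee on the missing subnetwork.

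**Theorem 3.1** (Oracle inequality). *Run Algorithm 1 with the default dictionary and any denoiser, and let $r=\mathbb E\|F-P\|^2_{S_1\times V_1}$. For every $P$,*
$$\mathbb E\mathcal L\lesssim r+\min_{K\ge1}\Big\{\beta_K+\frac{\rho\log(2K)}n+\frac{\rho^2K^2}{n^2}\Big\}.$$
*In particular, with the block denoiser,*
$$\mathbb E\mathcal L\lesssim \min_{K\ge1}\Big\{\beta_K+\frac{\rho\log(2K)}n+\frac{\rho K^2}{nN}+\frac{\rho^2K^2}{n^2}\Big\}. \tag{2}$$

**Corollary 1.** *Let $P_{uv}=\rho W(\xi_u,\xi_v)$, where $W:[0,1]^2\to[0,1]$ is a fixed symmetric measurable function and the $\xi_u$ are independent and uniform. If $n\rho\to\infty$, the estimator in (2) satisfies $\mathbb E\mathcal L/\rho^2\to0$, however fast $N$ grows.*

**Remark 1.** In our normalization, the bound of Chan and Li (2023) for well-conditioned matrices of rank $K$ contains the term $(N/n)^2K^2\rho/n$. It therefore restricts how fast the sampling fraction may vanish. Bound (2) only improves as $N$ grows. Their theorem does cover fixed ego sets that satisfy its conditioning assumption, which Theorem 3.1 does not.

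The minimax results concern two models.

**Assumption 1** (Block model). $P\in\mathcal B_K$, where $2\le K\le N$.

**Assumption 2** (Smooth graphon). $P_{uv}=\rho W(\xi_u,\xi_v)$, where the unobserved $\xi_u$ are independent and uniform on $[0,1]^d$, and $W$ is symmetric with values in $[0,1]$. For given $\alpha,L>0$ and $\ell=\lceil\alpha\rceil-1$, the partial derivatives of $W$ of orders $1,\dots,\ell$ are bounded by $L$. Those of order $\ell$ are $(\alpha-\ell)$-Hölder with constant $L$. Risks include the expectation over $\xi$.

**Theorem 3.2** (Block models, uniform design). *Over the class in Assumption 1,*
$$\mathcal R^{\rm unif}\asymp\rho^2\wedge\Big(\frac{\rho\log K}n+\frac{\rho K^2}{nN}+\frac{\rho^2K^2}{n^2}\Big).$$
*The estimator in (2) attains this rate without knowing $K$.*

The first term is the cost of classifying a node from its $n$ observed entries. The second is the noise in $K^2$ parameters estimated from $nN$ entries. The third comes from pairs of communities that the sample misses. It exceeds the second exactly when the degree scale $N\rho$ exceeds $n$, and beyond that point a larger population no longer helps.

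**Theorem 3.3** (Block models, optimal design). *Fix $\eta\in(0,1)$. Over the class in Assumption 1, with constants depending only on $\eta$,*
$$\mathcal R^{\rm seq}\asymp\begin{cases}\rho^2\wedge\Big(\dfrac{\rho\log K}n+\dfrac{\rho K^2}{nN}\Big),&K\le(1-\eta)n,\\[2mm] \rho^2,&K\ge(1+\eta)n.\end{cases}$$
*Moreover, if $K\le(1-\eta)n\wedge(n-2)$, Algorithm 2 satisfies, for every $P$,*
$$\mathbb E\mathcal L\lesssim\beta_K+\frac{\rho\log K}n+\frac{\rho K^2}{nN}. \tag{3}$$

**Theorem 3.4** (Smooth graphons). *Over the class in Assumption 2, with constants depending only on $(\alpha,d,L)$,*
$$\mathcal R^{\rm unif}\asymp\mathcal R^{\rm seq}\asymp\rho^2\wedge\Big(\frac{\rho\log(2+n\rho)}n+\rho^2(nN\rho)^{-\frac{\alpha}{\alpha+d}}+\rho^2n^{-\frac{2\alpha}d}\Big).$$

Three special cases show what these rates mean.

1. If $n\asymp N$, the extrapolation terms are dominated. Theorem 3.2 then gives the rate of Klopp et al. (2017) for a fully observed network.
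2. Let $\rho=1$, $K=n/2$ and $N\ge n^2$. Under uniform sampling, every estimator has worst-case error of constant order. With the same number of interviews, Algorithm 2 has error of order $(\log n)/n$.
3. For dense Lipschitz graphons with $d=5$, the rate is $(nN)^{-1/6}+n^{-2/5}$. It improves from $n^{-1/3}$ to $n^{-2/5}$ as $N$ grows from $2n$ to $n^{7/5}$, and then stops improving under every design.

**Theorem 3.5** (Polynomial time). *Under Assumption 1 with $K\le n/3$, Algorithm 1 with the spectral denoiser and the default dictionary satisfies*
$$\mathbb E\mathcal L\lesssim\rho^2\wedge\Big(\frac{\rho\log K}n+\frac{\rho K^2}{n^2}+\frac{\rho^2K}n+\frac{\rho K\log N}{\sqrt{nN}}\Big).$$
*It is therefore minimax rate optimal, even among sequential designs, when $K^2\le n$, $K\rho\le1$ and $n/N\le(K\log N)^{-2}$.*

**Remark 2.** For a fully observed network on $n$ nodes, the low-degree bounds of Luo and Gao (2024) suggest that efficient algorithms must pay nearly a factor $K$ in place of $\log K$. In the regime of Theorem 3.5 there is no such gap, because the many unsampled nodes make the egos easy to cluster.

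## 4 DISCUSSION

We have determined how accurately the unobserved part of an egocentrically sampled network can be recovered under block models and smooth graphons, and when the choice of respondents matters. For block models with $K\le(1-\eta)n$, one round of stratification achieves the best rate available to any sequential survey. For smooth graphons, uniform sampling is already optimal.

Several questions remain. Outside the regime of Theorem 3.5, our optimal estimators use an exhaustive denoiser. By Theorem 3.1, any faster denoiser of the observed rows transfers directly to the missing subnetwork. We have not resolved the sequential rate when $K/n\to1$, and we do not treat unknown, unequal response probabilities. The results are theoretical, and the algorithms have not been evaluated numerically.

## A Proofs

All our estimators take values in $[0,\rho]$, so $\mathcal L\le\rho^2$. The constants $c,C$ may change from line to line. We use the following known results.

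- **Maclaurin's inequality.** If $g\ge0$ has mean $\bar g$ on a finite set and $T$ is a uniform $t$-subset, then $\mathbb E\prod_{x\in T}g_x\le\bar g^{\,t}$.
- **Chernoff bounds.** Let $Y$ be hypergeometric or a sum of independent Bernoulli variables, with mean $\mu$. Then $\mathbb P(Y\le\mu/2)\le e^{-\mu/8}$, $\mathbb P(Y\ge2\mu)\le e^{-\mu/3}$, and $\mathbb P(Y\ge\tau)\le2^{-\tau}$ for $\tau\ge6\mu$.
- **Matrix Bernstein inequality** (Tropp, 2012). Let $Z_v$ be independent centered symmetric $m\times m$ matrices with $\|Z_v\|_{\rm op}\le b$ and $\|\sum_v\mathbb EZ_v^2\|_{\rm op}\le\sigma^2$. Then $\mathbb P(\|\sum_vZ_v\|_{\rm op}\ge t)\le2m\exp\{-t^2/(2\sigma^2+2bt/3)\}$.
- **Entropy bound** (Kolmogorov and Tikhomirov, 1959). For $\epsilon\le1$, the class of $W$ in Assumption 2 contains a sup-norm $\epsilon$-net of log-cardinality at most $C(\alpha,d,L)\epsilon^{-2d/\alpha}$.

### A.1 Lemmas

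**Lemma A.1** (Selection). *Let $\mathcal X$ be finite, $p\in[0,\rho]^{\mathcal X}$, and $Y_x\sim\mathrm{Bernoulli}(p_x)$ independently. Let $T$ be an independent uniform $t$-subset of $\mathcal X$, possibly all of it. If $\hat f$ minimizes (1) over a fixed family, then*
$$\mathbb E\|\hat f-p\|_{\mathcal X}^2\le\min_f\Big\{4\|f-p\|_{\mathcal X}^2+\frac{32\rho}t\log\frac1{w_f}\Big\}.$$

*Proof.* Put $\lambda=1/(8\rho)$, $\delta=f-p$ and
$$Z_x(f)=(Y_x-f_x)^2-(Y_x-p_x)^2=\delta_x^2-2\delta_x(Y_x-p_x).$$
Since $\mathbb Ee^{s(Y_x-p_x)}\le e^{\rho s^2}$ for $|s|\le1$, we have $\mathbb Ee^{-\lambda Z_x(f)}\le e^{-\lambda\delta_x^2/2}\le1-\lambda\delta_x^2/4$. With $Z(f)=\sum_{x\in T}Z_x(f)$, Maclaurin's inequality gives
$$\mathbb E\sum_fw_f\exp\{\lambda t\|f-p\|_{\mathcal X}^2/4-\lambda Z(f)\}\le1.$$
Keep the term $f=\hat f$ and apply Jensen's inequality. For every fixed $f$,
$$\frac{\lambda t}4\mathbb E\|\hat f-p\|_{\mathcal X}^2\le\mathbb E\Big[\lambda Z(\hat f)+\log\frac1{w_{\hat f}}\Big]\le\lambda t\|f-p\|_{\mathcal X}^2+\log\frac1{w_f}.\qquad\square$$

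**Lemma A.2** (Transfer). *In Algorithm 1, let $B\subset[N]$ be any set determined by $P$ and $S_1$. Then*
$$\mathbb E\mathcal L\lesssim\mathbb E\,\frac1N\sum_{u\in V_1\setminus B}\min_{f\in\mathcal D}\Big\{\|f-P_u\|_{V_1}^2+\frac\rho n\log\frac1{w_f}\Big\}+\frac{\rho^2\,\mathbb E|B|^2}{N^2}+\frac\rho n .$$

*Proof.* For distinct $u,v\in V_2$, let $\Delta_{uv}=(G_{uv}-P_{uv})^2$, and let $\Delta_{uu}=0$. Condition on $S_1$, $S_2$, their rows and $\mathcal D$. This fixes $G$ and leaves the law of the entries within $V_2$ unchanged. Given also $u\notin S_3$, the set $S_3$ is uniform in $V_2\setminus\{u\}$. Lemma A.1 and the symmetry of $P$ give
$$N^2\,\mathbb E\mathcal L\le4\,\mathbb E\sum_{u\in V_2}\min\Big\{\sum_v\Delta_{uv},\sum_v\Delta_{vu}\Big\}+\frac{32\rho N^2\log2}m .$$
Use the first term of the minimum for $u\notin B$ and the second for $u\in B$. The sum over $u$ is then at most
$$2\sum_{u\in V_2\setminus B}\sum_v\Delta_{uv}+\rho^2|B|^2 .$$
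Now condition only on $S_1$, its rows and $\mathcal D$. For $u\in V_1\setminus B$, given $u\notin S_2$, the set $S_2$ is uniform in $V_1\setminus\{u\}$. Apply Lemma A.1 to $G_u$ and sum over $u$. $\square$

**Lemma A.3** (Coverage). *Let $z\in[K]^N$ have classes $C_a$, and let $S_1$ be a uniform $m$-subset. Let $B$ be the union of the classes with $|C_a\cap S_1|<m|C_a|/(2N)$. Then $\mathbb E|B|^2\le(6KN/m)^2$. Moreover, for all nonnegative numbers $(e_i)_{i\in S_1}$,*
$$\frac1N\sum_{u\notin B}\ \min_{i\in S_1:\,z_i=z_u}e_i\le\frac2m\sum_{i\in S_1}e_i. \tag{4}$$

*Proof.* Put $\pi_a=|C_a|/N$. Minkowski's inequality and the Chernoff bound give
$$(\mathbb E|B|^2)^{1/2}\le N\sum_a\pi_ae^{-m\pi_a/16}\le\frac{16KN}{em}.$$
For (4), bound each minimum by the average over $C_a\cap S_1$. $\square$

For a partition $(H_a)$ of a node set $H$ and a column set $U$, define the dispersion
$$D(M,U)=\frac1{|H|}\sum_a\min_{y}\sum_{u\in H_a}\|M_u-y\|_U^2=\frac1{|H|}\sum_a\frac1{2|H_a|}\sum_{u,u'\in H_a}\|M_u-M_{u'}\|_U^2. \tag{5}$$
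The first form shows that $D(M,U)\le2D(M',U)+2\|M-M'\|_{H\times U}^2$.

**Lemma A.4** (Dispersion). *Let $Q\in\mathcal B_K$, and let $U$ be a uniform $t$-subset of $[N]$. There is a random $\zeta\ge0$ with $\mathbb E\zeta\le\rho^2\log(2K^2)/t$ such that, simultaneously for all $H$ and all its partitions,*
$$D(Q,[N])\le2D(Q,U)+\zeta,\qquad D(Q,U)\le2D(Q,[N])+\zeta .$$

*Proof.* There are at most $K^2$ functions of the form $g_v=(Q_{uv}-Q_{u'v})^2/\rho^2$, including zero. Let $\bar g$ and $\bar g_U$ be their means over $[N]$ and $U$. On $[0,1]$ we have $e^{-g}\le1-g/2$ and $e^g\le1+2g$, so Maclaurin's inequality gives
$$\mathbb Ee^{t(\bar g/2-\bar g_U)}\le1,\qquad\mathbb Ee^{t(\bar g_U-2\bar g)}\le1.$$
Set $\zeta=\rho^2\max_g\{(\bar g/2-\bar g_U)\vee(\bar g_U-2\bar g)\}$. Jensen's inequality bounds $\mathbb E\zeta$, and the second form of (5) gives the two inequalities. $\square$

**Lemma A.5** (Block denoiser). *If $S_1$ is a uniform $m$-subset with $m\le N/2$, then for all $K\le N$,*
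$$\mathbb E\|F-P\|_{S_1\times V_1}^2\lesssim\beta_K+\frac{\rho K^2}{mN}+\frac{\rho\log(2K)}m .$$

*Proof.* Let $Q$, with labeling $z$, attain $\beta_K$. All off-diagonal pairs are equally likely to lie in $S_1\times V_1$, so
$$\mathbb E\|P-Q\|_{S_1\times V_1}^2\le2\beta_K. \tag{6}$$
Fix $S_1$. On a rectangle with $t$ pairs, the untruncated value of $f^z$ is unbiased for the mean of $P$ there and has variance at most $2\rho/t$. Summing over $S_1\times V_1$,
$$\mathbb E\sum(f^z-P)^2\le\sum(Q-P)^2+2\rho K^2 .$$
Condition on the folds and the first-fold entries. Apply Lemma A.1 with $T=\mathcal X$ equal to the second fold, noting that $\log(1/w_{f^z})\lesssim N\log(2K)$. The expected sum of squared errors on that fold is at most a constant times $\sum(Q-P)^2+\rho K^2+\rho N\log(2K)$. Add the two folds, divide by $m|V_1|$ and use (6). $\square$

### A.2 Proofs of Theorem 3.1 and Corollary 1

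For $K>m$ we have $\rho^2K^2/n^2\ge\rho^2/9$, so there is nothing to prove. Fix $K\le m$, and let $Q$, with labeling $z$, attain $\beta_K$. Let $\tilde F$ replace each row of $F$ by its $K$-means center. The matrix $Q_{S_1\times V_1}$ has at most $K$ distinct rows, so $\|\tilde F-F\|_{S_1\times V_1}\lesssim\|Q-F\|_{S_1\times V_1}$. By (6),
$$\mathbb E\|\tilde F-Q\|_{S_1\times V_1}^2\lesssim r+\beta_K. \tag{7}$$

Take $B$ from Lemma A.3 and put $e_i=\|\tilde F_i-Q_i\|_{V_1}^2$. If $z_i=z_u$, then $Q_i=Q_u$, and therefore
$$\|\tilde F_i-P_u\|_{V_1}^2\le2e_i+2\|Q_u-P_u\|_{V_1}^2 .$$
Each $\tilde F_i$ is in the dictionary with weight $1/(2K^3)$. By (4) and (7), the first term in Lemma A.2 is at most a constant times $r+\beta_K+\rho\log(2K)/n$. The second is at most $36\rho^2K^2/m^2$. This proves the first bound, and Lemma A.5 gives (2).

For the corollary, let $W_K$ average $W$ over the $K\times K$ grid. Then $\mathbb E\beta_K\le\rho^2(\|W-W_K\|_{L^2}^2+1/N)$. Apply (2) given $\xi$, let $n\rho\to\infty$ with $K$ fixed, and then let $K\to\infty$. $\square$

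### A.3 Upper bounds in Theorem 3.3

The bound $\rho^2$ is trivial, so let $K\le(1-\eta)n$. If $K=n-1$, then $n\le1/\eta$ and the trivial bound suffices. Otherwise $m\ge\eta n/3$, and we prove (3).

Let $D$ refer to the strata of Algorithm 2, and let $Q$ attain $\beta_K$. Let $\tilde F$ replace each column of $F$ by its center. Then (7) holds by the same argument. The symmetry of $Q$ gives $D(Q,S_1)\le\|\tilde F-Q\|_{S_1\times V_1}^2$. Lemmas A.4 and A.5 therefore yield
$$\mathbb ED(P,[N])\lesssim\beta_K+\frac{\rho K^2}{mN}+\frac{\rho\log(2K)}m. \tag{8}$$

Condition on the first wave. Truncation only reduces the error, so we omit it.

**Variance.** Given the sets $T_a$, each $\hat P_{uv}$ averages $|T_a||U_b|$ independent entries. The total variance is at most
$$\sum_{a,b}\frac{\rho|U_a|}{|T_a|}\le\frac{\rho K^2N}m .$$

**Bias.** For $u\in U_a$ and $v\in U_b$, the squared bias is at most the average over $(i,j)\in T_a\times U_b$ of
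$$2(P_{ij}-P_{uj})^2+2(P_{uj}-P_{uv})^2 .$$
Summing over $u,v$ gives at most
$$2N\sum_a\frac1{|T_a|}\sum_{u\in H_a,\,i\in T_a}\|P_i-P_u\|_{[N]}^2+2N\sum_{b:\,U_b\ne\emptyset}\frac1{|U_b|}\sum_{j,v\in U_b}\|P_j-P_v\|_{[N]}^2 .$$
The first term has expectation at most $4N^2D(P,[N])$, because $T_a$ is uniform in $H_a$. The second is at most $4N^2D(P,[N])$, because removing points cannot increase a within-cluster sum of squares. Divide by $N^2$ and apply (8). $\square$

### A.4 Upper bound in Theorem 3.4

Constants may depend on $(\alpha,d,L)$. If $n\rho<1$, the rate is of order $\rho^2$. Assume $n\rho\ge1$, and write $\psi$ for the sum of the three terms in the theorem.

**The denoiser.** Put $\epsilon^2=(nN\rho)^{-\alpha/(\alpha+d)}\vee(n\rho)^{-1}$. Consider all matrices $(\rho W'(x_i,x_v))_{i\in S_1,v\in V_1}$, where $W'$ lies in the $\epsilon$-net and $x_1,\dots,x_N$ lie in a grid of mesh $\epsilon^{1/(\alpha\wedge1)}$. One of them is within $C\rho\epsilon$ of $P$ in every entry. Their log-cardinality is at most $C\{\epsilon^{-2d/\alpha}+N\log(2/\epsilon)\}$. Select $F$ among them using all of $A_{S_1\times V_1}$. By Lemma A.1,
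$$r\lesssim\rho^2\epsilon^2+\frac{\rho\,\epsilon^{-2d/\alpha}}{nN}+\frac{\rho\log(2/\epsilon)}n\lesssim\psi. \tag{9}$$

**Interpolation.** Let $q$ be the dimension of the polynomials of degree at most $\ell$ on $\mathbb R^d$. Choose $q$ interior points of the unit cube at which interpolation by these polynomials is unique. By continuity, they have disjoint neighborhoods $O_1,\dots,O_q$ in the cube, of a common volume $\gamma>0$, with the following property. For any $x_s\in O_s$, the Lagrange basis polynomials are bounded on the cube by a constant $\Lambda$.

For a dyadic cube $R$ of volume $|R|$, let $O_s(R)$ be the rescaled copies. Given $x\in R$ and $x_s\in O_s(R)$, Taylor's theorem shows that the Lagrange coefficients $c_s\in[-\Lambda,\Lambda]$ satisfy
$$\sup_y\Big|W(x,y)-\sum_{s=1}^qc_sW(x_s,y)\Big|\le C|R|^{\alpha/d}. \tag{10}$$

**The dictionary.** Let $T\subset S_1$ be a uniform subset of size $n_0=m\wedge\lceil(n\rho)^{d/(2\alpha)}\rceil$. The dictionary consists of all vectors $\sum_{s\le q}c_sF_{i_s}$, truncated to $[0,\rho]$, where $i_s\in T$ and $c_s\in[-\Lambda,\Lambda]$ is a multiple of $1/(n\rho)$. Thus $\log|\mathcal D|\lesssim\log(2+n\rho)$.

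**A partition for the analysis.** Call a dyadic cube $R$ *regular* if both of the following hold:

- It contains at most $2N|R|$ of the points $\xi_1,\dots,\xi_N$.
- Each $O_s(R)$ contains at least $\gamma n_0|R|/2$ of the points $(\xi_i)_{i\in T}$.

By the Chernoff bounds, $R$ is irregular with probability at most $Ce^{-cn_0|R|}$. The event that the unit cube is irregular therefore contributes at most $C\rho^2e^{-cn_0}\lesssim\rho^2n_0^{-2\alpha/d}$ to the approximation error in Lemma A.2.

Otherwise, start from the unit cube and split a cube whenever all its $2^d$ children are regular. A regular cube contains a point and so has volume at least $1/(2N)$. Hence the process stops, and its leaves are regular cubes that partition $[0,1]^d$. A cube can be a leaf only if it has an irregular child, so
$$\mathbb E\sum_{\text{leaves }R}|R|^{1+2\alpha/d}\le C\sum_{j\ge0}2^{-2\alpha j}\exp(-cn_02^{-jd})\lesssim n_0^{-2\alpha/d}. \tag{11}$$

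Let $e_i=\|F_i-P_i\|_{V_1}^2$. For $\xi_u$ in a leaf $R$, choose $i_s\in T$ to minimize $e_i$ subject to $\xi_i\in O_s(R)$. Round the coefficients in (10) toward zero, which changes each entry by at most $q/n$. Bounding each minimum by an average gives
$$\min_{f\in\mathcal D}\|f-P_u\|_{V_1}^2\lesssim\rho^2|R|^{2\alpha/d}+\frac1{n^2}+\frac1{n_0|R|}\sum_{i\in T:\,\xi_i\in R}e_i .$$
The leaves are disjoint, and each contains at most $2N|R|$ nodes. Also $\mathbb E\sum_{i\in T}e_i=n_0r$. Summing over $u$ and using (9) and (11),
$$\mathbb E\frac1N\sum_{u\in V_1}\min_f\|f-P_u\|_{V_1}^2\lesssim\rho^2n_0^{-2\alpha/d}+\frac1{n^2}+r\lesssim\psi .$$
Here we used $n_0^{-2\alpha/d}\lesssim n^{-2\alpha/d}+1/(n\rho)$ and $1/n^2\le\rho/n$. Lemma A.2, applied given $\xi$ with $B=\emptyset$, completes the proof. $\square$

### A.5 Lower bounds

The next lemma adapts Assouad's method to sequential designs, where the set of pairs entering the loss also depends on the data.

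**Lemma A.6.** *Let $z_u$ be i.i.d. uniform on a set of size $k$. Independently, let $\phi_u\in[0,1]$ be i.i.d. with $\mathbb P(\phi_u=1)\ge0.9$. For $0<\delta\le1/2$ and a symmetric sign matrix $\omega$, set*
$$P_{uv}=\rho\big(\tfrac12+\delta\phi_u\phi_v\,\omega_{z_uz_v}\big).$$
*Let $c_0=2^{-14}$. Every sequential design and estimator has $\mathbb E\mathcal L\ge\rho^2\delta^2/16$ in each of the following cases.*

*(i) The labels are pairs $(t,x)\in[s]\times\{\pm1\}^s$ with $s\le N$, the signs are $\omega_{(t,x),(t',x')}=x(t')x'(t)$, and $n\rho\delta^2\le c_0s$.*

*(ii) $k\le N$, the signs $(\omega_{ab})_{a\le b}$ are independent and uniform, and $nN\rho\delta^2\wedge nk\le c_0k^2$.*

*Proof.* Condition on the external randomness, so that the procedure is deterministic. Suppose that, for each $u$, a $\sigma$-field $\mathcal G_u$ determines $\phi$, the events $\{u,v\notin S\}$, and $\hat P_{uv}$ on those events. Put $\mu_{uv}=\mathbb E[\omega_{z_uz_v}\mid\mathcal G_u]$. The conditional variance of $P_{uv}$ is $\rho^2\delta^2\phi_u^2\phi_v^2(1-\mu_{uv}^2)$.

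The number $Y$ of unsampled nodes with $\phi_u=1$ has mean at least $0.4N$. Since $N\ge12$, Jensen's inequality gives $\mathbb EY(Y-1)\ge N^2/8$. Hence
$$\mathbb E\mathcal L\ge\rho^2\delta^2\Big(\frac18-\frac1{N^2}\mathbb E\sum_{u\ne v}\mu_{uv}^2\Big).$$
It suffices to show that $\mathbb E\sum_{u\ne v}\mu_{uv}^2\le N^2/16$.

We use one information bound. Suppose that, given some side information, $\theta$ is a vector of independent uniform signs. Suppose also that the record of interviews reveals at most $J$ entries whose means depend on $\theta$. Compare the law of the record with the law under which all such entries have mean $\rho/2$. By the chain rule, each revealed entry of this kind adds at most $4\rho\delta^2$ to the Kullback–Leibler divergence. So the mutual information between $\theta$ and the record is at most $4J\rho\delta^2$. Independence of the signs and Pinsker's inequality then give, conditionally on the side information,
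$$\mathbb E\sum_j\big(\mathbb E[\theta_j\mid\text{record}]\big)^2\le8J\rho\delta^2. \tag{12}$$

*Case (i).* Write $z_v=(t_v,x_v)$. Let $\mathcal G_u$ be generated by $\phi$, all $t_v$, all $x_v$ with $v\ne u$, and the record stopped just before $u$ would be interviewed. This record is complete when $u\notin S$, and it always contains at most $n$ entries involving $u$.

Let $\nu_t=\mathbb E[x_u(t)\mid\mathcal G_u]$ and $N_t=|\{v:t_v=t\}|$. Then $\mu_{uv}^2=\nu_{t_v}^2$, and (12) gives $\mathbb E\sum_t\nu_t^2\le8c_0s$. Also $\mathbb E\sum_tN_t^2\le N+N^2/s\le2N^2/s$. By Cauchy–Schwarz and $|\nu_t|\le1$,
$$\mathbb E\sum_{v\ne u}\mu_{uv}^2\le\mathbb E\sum_tN_t\nu_t^2\le4\sqrt{c_0}\,N\le N/16 .$$

*Case (ii).* Let every $\mathcal G_u$ be generated by $z$, $\phi$ and the full record. Let $\nu_{ab}$ be the posterior mean of $\omega_{ab}$, and let $N_a$ be the class sizes. The likelihood is a product over revealed entries, so $\nu_{ab}=0$ unless class $a$ or class $b$ contains an ego. Together with (12), this gives
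$$\mathbb E\Big[\sum_{a,b}\nu_{ab}^2\,\Big|\,z,\phi\Big]\le16nN\rho\delta^2\wedge2nk\le16c_0k^2 .$$
By Cauchy–Schwarz, $\sum_{a,b}N_aN_b\nu_{ab}^2\le(\sum_aN_a^2)(\sum_{a,b}\nu_{ab}^2)^{1/2}$. Its expectation is at most $(2N^2/k)\cdot4\sqrt{c_0}\,k=N^2/16$. $\square$

It is enough to bound each term of a rate separately, truncated at $\rho^2$.

**The first two terms in Theorems 3.2 and 3.3.** Take $\phi\equiv1$. In case (i), let $s$ be the largest integer with $s2^s\le K$, so that $s\asymp\log K$, and put $\delta^2=\frac14\wedge\frac{c_0s}{n\rho}$. In case (ii), put $k=K$ and $\delta^2=\frac14\wedge\frac{c_0K^2}{nN\rho}$. Both priors are supported on $\mathcal B_K$. Therefore
$$\mathcal R^{\rm unif}\ge\mathcal R^{\rm seq}\gtrsim\rho^2\wedge\Big(\frac{\rho\log K}n+\frac{\rho K^2}{nN}\Big). \tag{13}$$

For the next two bounds, fix the labels and let $P_{uv}=\rho(1+\omega_{z_uz_v})/2$ with independent uniform signs. If neither $u$ nor $v$ shares its class with an ego, the posterior variance of $P_{uv}$ is $\rho^2/4$.

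**The third term in Theorem 3.2.** If $N<8n$, it is dominated by the second. Otherwise put $g=\lfloor N/(4n)\rfloor\ge2\vee N/(8n)$. Use $k=(K-1)\wedge n$ classes of size $g$ and one class for the remaining nodes. Any two of the small classes both avoid the uniform sample with probability at least $1-2gn/N\ge1/2$. Hence
$$\mathcal R^{\rm unif}\ge\frac{\rho^2}8\cdot\frac{kg(kg-1)}{N^2}\gtrsim\rho^2\Big(1\wedge\frac{K^2}{n^2}\Big).$$
With (2) and (13), this proves Theorem 3.2.

**The case $K\ge(1+\eta)n$.** Use $K$ classes, each of size at least $\lfloor N/K\rfloor$. Under any design, at least $(K-n)\lfloor N/K\rfloor\ge\eta N/4$ nodes lie in classes without an ego. If $\eta N\ge8$, the risk is at least $c\eta^2\rho^2$. Otherwise $n\le4/\eta$, and (13) suffices. This completes Theorem 3.3.

**Theorem 3.4.** Fix a smooth function $\varphi$ with values in $[0,1]$, supported inside the open unit cube and equal to one on a set of volume $0.9$. Divide $[0,1]^d$ into $k$ congruent boxes with shortest side $h$, and let $\varphi_a$ be the affine copy of $\varphi$ on box $a$. Define
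$$W(x,y)=\tfrac12+\delta\sum_{a,b}\omega_{ab}\varphi_a(x)\varphi_b(y).$$
Its derivatives of order $j$ are bounded by $C\delta h^{-j}$ for $1\le j\le\ell+1$. So $W$ satisfies Assumption 2 whenever $\delta\le c_1h^\alpha$, for a suitable $c_1=c_1(\alpha,d,L)\le1/2$. The box $z_u$ containing $\xi_u$ is uniform and independent of $\phi_u=\varphi_{z_u}(\xi_u)$. We apply Lemma A.6 three times.

1. Take $s=1\vee\lfloor\log_2(n\rho)/(1+4\alpha)\rfloor$, and cut the first coordinate into $k=s2^s$ slabs. Use case (i) with $\delta^2=c_1^2k^{-2\alpha}\wedge c_0s/(n\rho)$. If $n\rho\ge2^{1+4\alpha}$, then $sk^{2\alpha}\le2^{s(1+4\alpha)}\le n\rho$, so $\delta^2\gtrsim\log(2+n\rho)/(n\rho)$. Otherwise $\delta^2\gtrsim1$.

2. Take $k=J^d$ cubes, where $J=1\vee\lfloor(nN\rho)^{1/(2\alpha+2d)}\rfloor$. Then $k\le N$. Use case (ii) with
$$\delta^2=c_1^2J^{-2\alpha}\wedge\frac{c_0J^{2d}}{nN\rho}\gtrsim1\wedge(nN\rho)^{-\alpha/(\alpha+d)}.$$

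3. Take $k=J^d$ cubes, where $J=\lceil(n/c_0)^{1/d}\rceil$. Then $nk\le c_0k^2$. If $k\le N$, case (ii) with $\delta=c_1J^{-\alpha}$ gives a lower bound of order $\rho^2n^{-2\alpha/d}$. If $k>N$, then $N\lesssim n$, and this term is dominated by the previous one.

Together with Appendix A.4, this proves Theorem 3.4. $\square$

### A.6 Proof of Theorem 3.5

We may assume $\rho\sqrt{mN}\ge\log N$, since otherwise the bound has order $\rho^2$. Both halves of $V_1$ have size at least $N/3$. Condition on $S_1$ and $V'$, and put
$$\Sigma=P_{S_1\times V'}P_{S_1\times V'}^T,\qquad\theta=C_0\rho\sqrt{mN}\log N,\qquad\Gamma=\Sigma+\theta I,$$
where $C_0$ is a large constant.

**Concentration.** Write $M=\sum_{v\in V'}M^{(v)}$, where $M^{(v)}=aa^T-\operatorname{diag}(a)$ and $a=(A_{iv})_{i\in S_1}$. Let $p=\mathbb Ea$, $s=\sum_ip_i\le m\rho$ and $b_i=p_i^2$. The matrix $\mathbb E(M^{(v)})^2$ has diagonal entries $p_i(s-p_i)$ and off-diagonal entries $p_ip_j(s-p_i-p_j)$. It thus equals $spp^T-bp^T-pb^T$ plus a diagonal matrix with entries at most $m\rho^2+2\rho^3$. Since
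$$-bp^T-pb^T\preceq m\rho\,pp^T+\frac{bb^T}{m\rho}\preceq m\rho\,pp^T+\rho^3I,$$
we obtain
$$\sum_v\mathbb E(M^{(v)})^2\preceq2m\rho\,\Sigma+4mN\rho^2I .$$

Let $\tau=6m\rho+6\log_2N$ and $Z_v=\Gamma^{-1/2}M^{(v)}\Gamma^{-1/2}\,1\{\sum_ia_i\le\tau\}$. Each indicator vanishes with probability at most $N^{-6}$. The indicators change the mean of $\sum_vZ_v$ by at most $mN^{-5}/\theta\le1/4$ in operator norm. Furthermore,
$$\|Z_v-\mathbb EZ_v\|_{\rm op}\le\frac{2\tau}\theta,\qquad\Big\|\sum_v\mathbb EZ_v^2\Big\|_{\rm op}\le\frac{2m\rho}\theta+\frac{4mN\rho^2}{\theta^2}.$$
Both bounds are at most $C/(C_0\log N)$. For large $C_0$, the matrix Bernstein inequality at $t=1/4$ gives $-\Gamma/2\preceq M-\mathbb EM\preceq\Gamma/2$ with probability at least $1-2N^{-2}$. Since $\mathbb EM=\Sigma-\operatorname{diag}(\Sigma)$, on this event
$$\tfrac12\Sigma-\theta'I\preceq M\preceq\tfrac32\Sigma+\theta'I,\qquad\theta'=\theta+N\rho^2. \tag{14}$$

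**Clustering the egos.** As $\operatorname{rank}\Sigma\le K$, (14) implies $\|M-XX^T\|_{\rm op}\le\theta'$. Hence
$$XX^T\preceq\tfrac32\Sigma+2\theta'I,\qquad\Sigma\preceq2XX^T+4\theta'I.$$
Let $\Pi^*$ average within the true classes in $S_1$, so that $(I-\Pi^*)\Sigma=0$. The first inequality and $\operatorname{rank}X\le K$ give $\|(I-\Pi^*)X\|_F^2\le2K\theta'$. Therefore $K$-means achieves $\|(I-\Pi)X\|_F^2\lesssim K\theta'$.

Multiply the second inequality by $I-\Pi$ on both sides. Take the trace over the range of $(I-\Pi)\Sigma(I-\Pi)$, which has dimension at most $K$. This gives $\|(I-\Pi)P_{S_1\times V'}\|_F^2\lesssim K\theta'$.

Let $D$ refer to the estimated partition of $S_1$. Including the failure event, we have shown that $\mathbb ED(P,V')\lesssim K\theta'/(mN)$. Each of $V'$ and $S_1$ is marginally a uniform subset of $[N]$, so two applications of Lemma A.4 give
$$\mathbb ED(P,S_1)\lesssim\frac{\rho K\log N}{\sqrt{nN}}+\frac{\rho^2K}n. \tag{15}$$

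**Classifying the other nodes.** Let $\tilde P$ be the truncation of $\Pi A_{S_1\times S_1}\Pi$. With all matrices restricted to $S_1\times S_1$,
$$\|\tilde P-P\|_F\le\|\Pi(A-\mathbb EA)\Pi\|_F+\rho\sqrt m+2\|(I-\Pi)P\|_F .$$
Given the node sets, $\Pi$ is independent of these entries of $A$. The first term therefore has second moment at most $2\rho K^2$, and
$$\mathbb E\|\tilde P-P\|_{S_1\times S_1}^2\lesssim\frac{\rho K^2}{n^2}+\frac{\rho^2}n+\mathbb ED(P,S_1).$$

The columns of $A_{S_1\times V''}$ are conditionally independent of $\tilde P$, so Lemma A.1 applies to each of them. Take $B$ from Lemma A.3. For columns outside $B$, use (4) with $e_j=\|\tilde P_j-P_j\|_{S_1}^2$. For columns in $B$, use the bound $\rho^2$ and $\mathbb E|B|\le6KN/m$. The same argument applies with the halves exchanged, and so
$$r\lesssim\mathbb E\|\tilde P-P\|_{S_1\times S_1}^2+\frac{\rho^2K}n+\frac{\rho\log K}n,$$
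where the first term is the larger of its values for the two halves. Combine this with (15) and Theorem 3.1, noting that $\beta_K=0$ and $\rho^2K^2/n^2\le\rho K^2/n^2$. The optimality statement follows from (13). $\square$
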